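# Gårding-type variational inequalities with noisy data: expected polynomial complexity under a Hilbert–Schmidt condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study variational inequalities on a bounded closed convex subset of a separable Hilbert space. The operator is Lipschitz continuous and becomes monotone when a known compact positive linear operator $D$ is added. It is therefore weakly pseudomonotone, and no Minty solution is assumed. The right-hand side carries Gaussian noise whose covariance $\Sigma$ has the same eigenvectors as $D$. If $\Sigma^{-1/2}D$ is Hilbert–Schmidt, the solution set is almost surely a finite union of convex sets. A path-following extragradient algorithm then reaches residual $\varepsilon$ with $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$ operator evaluations in expectation, the constant being exponential in the Hilbert–Schmidt norm. When run without a tolerance, its whole sequence converges strongly, in mean square, to a solution. Whenever the Hilbert–Schmidt condition fails, so does finiteness for some problem. For power-law spectra strictly beyond this threshold, every algorithm needs $\exp(\varepsilon^{-c})$ expected evaluations on some problem. In image restoration with a Hilbert–Schmidt blur and a nonmonotone Lipschitz sensor, white measurement noise satisfies the condition.

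*2020 Mathematics Subject Classification.* 47J20, 47H05, 65K15, 65Y20.

*Key words and phrases.* weakly pseudomonotone operators, extragradient method, simplicial homotopy, smoothed complexity, image restoration.

## 1. INTRODUCTION

Many equilibrium, control and imaging models lead to the variational inequality problem (VIP)

$$\text{find } x\in K \text{ such that } \langle Tx-b,z-x\rangle\ge0\quad\forall z\in K. \tag{1.1}$$

Here $K$ is a closed convex subset of a Hilbert space and $b$ contains the data. The standard existence theory, due to Brezis [3], covers weakly pseudomonotone operators, which include compact perturbations of monotone ones. It does not provide an efficient algorithm.

Kitkuan, Padcharoen and Thianwan [14] sought a fast, strongly convergent method for this class, with a view to restoring noisy images. However, their Lemma 3.10 needs the Minty inequality $\langle Tv,v-\hat x\rangle\ge0$, which weak pseudomonotonicity does not imply. In their notation, take $X=K=\mathbb R$, $Tx=-x$, $F=I$, $f=0$ and zero inertial parameters. Their hypotheses hold, but the iteration is $x_{n+1}=(1-\alpha_n)(1+\rho\delta_n)x_n$, which diverges for $x_1\neq0$. Their underlying question therefore remains: when can a weakly pseudomonotone VIP be solved efficiently without a Minty solution?

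Monotone problems can be solved to residual $\varepsilon$ with about $1/\varepsilon$ evaluations [8]. A Minty solution permits convergent projection methods [5] and, in finite dimension, a polynomial-time algorithm [1]. Under Brezis-type hypotheses, algorithmic results typically concern weak cluster points [13]. The worst case contains Brouwer's fixed point problem, whose cost is exponential in the dimension [10, 2]. Small random perturbations do not remove the related hardness for games [6]. Fixed-rank deviations from zero-sum games can be handled approximately, at a cost exponential in the rank [12].

For smooth maps, generic data give isolated solutions [18] and homotopy paths that reach them [7], but these results give no cost bound. Renegar [17] estimated the expected number of simplicial pivots per unit length of a smooth path.

We show that the noise already present in the data can replace the Minty condition, in the spirit of smoothed analysis [19]. We assume that $K$ is bounded, that $T$ is Lipschitz, and that $T+D$ is monotone for a known compact operator $D\ge0$. The noise is Gaussian, with covariance $\Sigma$ diagonal in the eigenvectors of $D$. The first three results below assume that $\Sigma^{-1/2}D$ is Hilbert–Schmidt.

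First, we bound the expected number of solutions, counted modulo $\ker D$ (Theorem 3.1). No differentiability or Fredholm property is needed. Second, we give an algorithm whose expected cost is polynomial in $1/\varepsilon$, even if $T$ is nonmonotone in infinitely many directions (Theorem 3.2). The exponent is at most $7/2$, up to logarithms, and tends to $1$ as the eigenvalues of $D$ decay faster. The constant is exponential in the Hilbert–Schmidt norm. Third, the whole sequence of iterates converges strongly in mean square (Theorem 3.3). Finally, the Hilbert–Schmidt condition is exactly what guarantees finiteness. For power-law spectra it also separates polynomial from superpolynomial cost, apart from the borderline exponent (Example 4.1 and Theorem 4.4).

The main observation is that Minty's reflection [16], taken in the metric defined by $D$, turns (1.1) into the inversion of a nonexpansive map. Such a map does not increase volume, so a random point has few preimages. Hadamard's inequality transfers this property to piecewise linear interpolants with no exponential loss in the dimension. Path following with a shrinking mesh is due to Eaves [9]. Our Gaussian estimate is a pointwise form, for ellipsoids, of a known bound on the Wills functional [23]. Related counting formulas for differentiable maps of Wiener space appear in [22].

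Section 2 collects known tools. Section 3 gives the algorithm and its analysis, and Section 4 examines sharpness. Section 5 treats image restoration, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $X$ is a separable real Hilbert space and $C$ denotes absolute constants. We write $P_K$ for the metric projection, $N_K$ for the normal cone and $\mathrm{VI}(K,T-b)$ for the solution set of (1.1). The residual of $x\in K$ is

$$\operatorname{res}(x)=\operatorname{dist}(b-Tx,N_K(x)).$$

It dominates $\|x-P_K(x-Tx+b)\|$.

**Definition 2.1.** [3] An operator $T$ is *weakly pseudomonotone* on $K$ if, whenever $x_n\rightharpoonup x$ in $K$ and $\limsup\langle Tx_n,x_n-x\rangle\le0$, one has $\langle Tx,x-z\rangle\le\liminf\langle Tx_n,x_n-z\rangle$ for all $z\in K$.

The sum of a Lipschitz monotone operator and a compact linear operator has this property.

**Lemma 2.1.** [4] *Let $K$ be nonempty, bounded, closed and convex, and let $A$ be Lipschitz and monotone on $K$. Then $\mathrm{VI}(K,A)$ is nonempty, closed and convex. As $\mu\downarrow0$, the unique element of $\mathrm{VI}(K,A+\mu I)$ converges strongly to the element of least norm in $\mathrm{VI}(K,A)$.*

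**Lemma 2.2.** [15, 21] *If $A$ is $L$-Lipschitz and $\mu$-strongly monotone on $K$, each step of the extragradient method with step size $1/(2L)$ multiplies the squared distance to the solution by at most $1-\mu/(4L)$.*

**Lemma 2.3.** [20] *The hyperplanes $u^i\in\delta\mathbb Z$ and $u^i-u^j\in\delta\mathbb Z$ triangulate $\mathbb R^k$ (the Freudenthal triangulation of mesh $\delta$). The vertices of each simplex arise from a lattice point by increasing the $k$ coordinates by $\delta$, one at a time.*

Thus each simplex has diameter $\delta\sqrt k$, and each partial derivative of an affine map on it is a difference quotient along an edge. Dividing the mesh by an integer refines the triangulation. Deleting coordinates maps simplices onto simplices.

**Lemma 2.4.** [2] *There are constants $\lambda,c_0>0$ and $\eta\in(0,1)$ with the following property for all large $n$. Suppose that a randomized algorithm finds, with probability at least $1/2$, a point with $\|f(u)-u\|_\infty\le\eta$ for every $f:[0,1]^n\to[0,1]^n$ that is $\lambda$-Lipschitz in the maximum norm. Then it uses at least $2^{c_0n}$ evaluations of $f$ in the worst case.*

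## 3. MAIN RESULTS

We work under the following conditions.

- **(C₁)** The set $K$ is nonempty, closed and convex, and $\|x\|\le R$ on $K$, where $R>0$.
- **(C₂)** The operator $T:X\to X$ is $L$-Lipschitz and satisfies the Gårding inequality
$$\langle Tx-Ty,x-y\rangle\ge-\langle D(x-y),x-y\rangle\quad\forall x,y\in K.$$
Here $Dx=\sum_ja_j\langle x,e_j\rangle e_j$ for a finite or infinite orthonormal system $\{e_j\}$, and $L\ge a_1\ge a_2\ge\dots>0$.
- **(C₃)** The data are $b=\bar b+\sum_j\sigma_j\xi_je_j$, where $\bar b\in X$ is arbitrary, the $\xi_j$ are independent standard normal variables, $\sigma_j>0$ and $\sum_j\sigma_j^2<\infty$.
- **(C₄)** The number $\Lambda=2R\big(\sum_ja_j^2/\sigma_j^2\big)^{1/2}$ is finite.

By the Cauchy–Schwarz inequality, $\sum_ja_j<\infty$. Hence $D$ is compact and $T$ is weakly pseudomonotone on $K$. In finite dimension, every $L$-Lipschitz operator satisfies (C₂) with $D=LI$.

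Put $M=T+2D$, so that $\langle Mx-My,x-y\rangle\ge\|D^{1/2}(x-y)\|^2$ on $K$. For $\mu\ge0$, let $S_\mu w$ be the element of least norm in $\mathrm{VI}(K,M+\mu I-w)$. Define
$$G(w)=w-2DS_0w.$$

Let $X_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $D_k=DP_{X_k}$. On $X_k$ we use the coordinates $w^j=\langle w,e_j\rangle/\sqrt{a_j}$ and their Euclidean norm $|\cdot|$. Volumes, densities and triangulations refer to these coordinates. Note that $|D_kx|\le\|D^{1/2}x\|$, and that $\|v\|\le\sqrt L\,|v|$ for $v\in X_k$.

---

**Algorithm 1**

**Initialization:** Choose $m\in\mathbb N\cup\{\infty\}$. For $n\ge0$ put
$$\mu_n=4^{-\min\{n,m\}}L,\qquad k_n=\#\{j:a_j>\mu_n\},\qquad\rho_n=2^{-n}R\sqrt L.$$
Let $q_n$ be the least power of two with $q_n^2\ge k_n+1$, and put
$$\delta_n=\frac{\rho_n}{q_n},\qquad\eta_n=\frac{\delta_n}{4\sqrt L\,(k_n+1)}.$$

**Iterative Procedure:** The maps in Steps 1 and 2 are evaluated only where Step 3 needs them.

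**Step 1 (levels).** Let $\hat S_nw\in K$ approximate $S_{\mu_n}w$ within $\eta_n$. Compute it from a fixed starting point by the number of extragradient steps that Lemma 2.2 prescribes. Put
$$G_n(w)=w-2D_{k_n}\hat S_nw.$$
*Level $n$* is the affine space $Y_n=b+X_{k_n}$, with the Freudenthal triangulation of mesh $\delta_n$ in the coordinates $w^1,\dots,w^{k_n}$. Let $\bar G_n$ be the piecewise affine interpolant of $G_n$ on $Y_n$. Extend it to $Y_{n+1}$ by
$$\bar G_n(w+z)=\bar G_n(w)+z,\qquad w\in Y_n,\quad z\in X_{k_{n+1}}\cap X_{k_n}^\perp.$$

**Step 2 (layers).** For $n\ge1$, *layer $n$* is $Y_n\times[0,1]$, with the Freudenthal triangulation of mesh $\delta_n$ in the coordinates $(w^1,\dots,w^{k_n},\delta_nt)$. Let $H_n$ be affine on each simplex, with vertex values
$$H_n(v,0)=\bar G_{n-1}(v),\qquad H_n(v,1)=G_n(v).$$
Put $\Gamma_n=H_n^{-1}(b)$. For $w\in Y_n$, identify $(w,1)$ in layer $n$ with $(w,0)$ in layer $n+1$.

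**Step 3 (pivoting).** Start from $(b,0)$ in layer 1. Follow $\bigcup_n\Gamma_n$ from simplex to simplex.

**Step 4 (output).** Let $w_n$ be the first point at which the path reaches level $n$. With $y_n=\hat S_nw_n$, compute
$$x_n=P_K\big(y_n-L^{-1}(My_n+\mu_ny_n-w_n)\big).$$
If $n=2m$, stop.

---

**Remark 3.1.** The algorithm uses $L$, $R$, the pairs $(a_j,e_j)$ and $b$. It uses neither $\bar b$ nor the $\sigma_j$. We have $k_0=0$, $\delta_n\sqrt{k_n+1}\le\rho_n$, and $\rho_n\le R\sqrt{\mu_n}$, the last with equality for $n\le m$. By Lemma 2.3, $H_n(\cdot,0)=\bar G_{n-1}$ and $H_n(\cdot,1)=\bar G_n$. The maps $\hat S_n$ are continuous.

**Lemma 3.5.** *Assume (C₁) and (C₂), and let $\mu\ge0$.*

(i) *For all $w$, $\|D^{1/2}(S_\mu w-S_0w)\|\le R\sqrt\mu/2$.*

(ii) *If $v=w-w'\in X_k$ and $u=S_\mu w-S_\mu w'$, then $\|D^{1/2}u\|\le|v|$ and $|v-2D_ku|\le|v|$.*

(iii) *The map $G$ is continuous, and*
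$$\mathrm{VI}(K,T-b)=\bigcup_{w\in G^{-1}(b)}\mathrm{VI}(K,M-w).$$
*The sets on the right are closed and convex, and $2Dx=w-b$ on the set indexed by $w$.*

*Proof.* If $x\in\mathrm{VI}(K,M+\mu I-w)$ and $x'\in\mathrm{VI}(K,M+\mu I-w')$, adding the two inequalities gives
$$\|D^{1/2}(x-x')\|^2\le\langle w-w',x-x'\rangle. \tag{3.1}$$
In the same way, $x=S_\mu w$ and $x'=S_0w$ satisfy $\|D^{1/2}(x-x')\|^2\le\mu\langle x,x'-x\rangle\le\mu R^2/4$. This proves (i).

For (ii), combine (3.1) with $\langle v,u\rangle\le|v|\,\|D^{1/2}u\|$ and with
$$|v-2D_ku|^2=|v|^2-4\langle v,u\rangle+4\langle D_ku,u\rangle.$$

By (3.1), the map $DS_0$ is continuous and $Dx$ is constant on $\mathrm{VI}(K,M-w)$. Moreover, $x$ solves (1.1) if and only if $x\in\mathrm{VI}(K,M-w)$ for $w=b+2Dx$. This proves (iii). □

In particular,
$$|G_n(w)-G_n(w')|\le|w-w'|+\frac{\delta_n}{k_n+1}\qquad\text{if }w-w'\in X_{k_n}. \tag{3.2}$$

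Put $\theta=\Lambda/R^2$ and $\tilde\sigma_j^2=\sigma_j^2+4a_j^2/\theta$. Let $\gamma$ be the law of $b$, and let $\tilde\gamma$ be the law obtained by replacing each $\sigma_j$ with $\tilde\sigma_j$. Let $p_k$ and $\tilde p_k$ be the densities of their first $k$ coordinates. We call $b-P_{X_k}b$ the *$k$-tail* of $b$.

**Lemma 3.6.** *Assume (C₁)–(C₄), and put $W_k=e^{\Lambda/2}\prod_{j\le k}\tilde\sigma_j/\sigma_j$. Then*
$$p_k(w-2D_kx)\le W_k\,\tilde p_k(w)\qquad\text{whenever }\|x\|\le R. \tag{3.3}$$
*The laws of the $k$-tails satisfy*
$$W_k\,\gamma^{\rm tail}\le e^\Lambda\,\tilde\gamma^{\rm tail}. \tag{3.4}$$
*In particular, $W_k\le e^\Lambda$.*

*Proof.* Put $y=w-2D_kx-\bar b$. For $j\le k$, the Cauchy–Schwarz inequality gives
$$\frac{\langle w-\bar b,e_j\rangle^2}{\tilde\sigma_j^2}\le\frac{\langle y,e_j\rangle^2}{\sigma_j^2}+\theta\langle x,e_j\rangle^2.$$
Summing over $j$ and using $\theta R^2=\Lambda$ proves (3.3). In coordinate $j$, the density of $\gamma$ relative to $\tilde\gamma$ is at most $\tilde\sigma_j/\sigma_j$. Since
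$$\prod_j\frac{\tilde\sigma_j}{\sigma_j}\le\exp\Big(\sum_j\frac{2a_j^2}{\theta\sigma_j^2}\Big)=e^{\Lambda/2},$$
inequality (3.4) follows. □

**Lemma 3.7.** *Assume (C₁)–(C₄), and let $n\ge1$.*

(i) *At each point, $H_n(w,t)=w-2D_{k_n}x$ for some $x$ with $\|x\|\le R$.*

(ii) *On each simplex, every product of the numbers $|\partial H_n/\partial w^i|$ over distinct indices $i$ is at most $e^2$.*

(iii) *On each simplex that meets $\Gamma_n$, we have $|\partial H_n/\partial t|\le C\rho_n$.*

*Proof.* Write $k=k_n$ and $k'=k_{n-1}$. Part (i) holds with $x$ a convex combination of points of $K$ and of $P_{X_{k'}}K$.

The derivative $\partial H_n/\partial w^i$ is a difference quotient along an edge lying in $\{t=1\}$ or in $\{t=0\}$. In the first case, (3.2) bounds its norm by $1+1/(k+1)$. In the second case it is a partial derivative of $\bar G_{n-1}$. Its norm is then at most $1+1/(k'+1)$ for $i\le k'$, and equals $1$ for $i>k'$. This proves (ii).

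For (iii), we have $\partial H_n/\partial t=G_n(v)-\bar G_{n-1}(v)$ for a vertex $(v,0)$ of the simplex. If $k>k'$, then $n\le m$, and $a_j\le\mu_{n-1}=\rho_{n-1}^2/R^2$ for $j>k'$. Thus, in every case,
$$|(D_k-D_{k'})x|\le\rho_{n-1}\qquad\text{if }\|x\|\le R. \tag{3.5}$$

Write $v=v'+z$ with $v'\in Y_{n-1}$ and $z\in X_k\cap X_{k'}^\perp$. The simplex contains a point $(w,t)\in\Gamma_n$, and $|v-w|\le\rho_n$. By (i) and (3.5), $|z|\le2\rho_{n-1}+\rho_n$. Hence every vertex $u$ of a simplex of $Y_{n-1}$ containing $v'$ satisfies $|u-v|\le7\rho_n$.

Now $\partial H_n/\partial t$ is a convex combination of the vectors $2D_{k'}\hat S_{n-1}u-2D_k\hat S_nv$. By (3.5) and Lemma 3.5(ii), each of these has norm at most
$$2\Big(\rho_{n-1}+\sqrt L(\eta_{n-1}+\eta_n)+|u-v|+\|D^{1/2}(S_{\mu_{n-1}}v-S_{\mu_n}v)\|\Big).$$
The last term vanishes for $n>m$. For $n\le m$ it is at most $\rho_{n-1}$, by Lemma 3.5(i). □

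**Lemma 3.8.** *Assume (C₁)–(C₄), and let $n\ge1$.*

(i) *Almost surely, $\Gamma_n$ meets no face of dimension less than $k_n$. It crosses each simplex that it meets in a segment joining the relative interiors of two facets.*

(ii) *For every Borel set $A\subset X$,*
$$\mathbb E\,\#\{w\in A\cap Y_n:\bar G_n(w)=b\}\le e^{\Lambda+2}\,\tilde\gamma(A).$$

(iii) *The expected number of segments in $\Gamma_n$ is at most $C(1+\sqrt\Lambda)e^\Lambda(k_n+1)^{5/2}$.*

(iv) *For each $i$, the expected total variation of $w^i$ along $\Gamma_n$ is at most $Ce^\Lambda\rho_n$.*

*Proof.* Write $k=k_n$, $k'=k_{n-1}$, $\delta=\delta_n$ and $H=H_n$. We condition on the $k$-tail of $b$, which fixes the layer and its triangulation. Split the first $k$ coordinates of $b$ and of $H$ as $(b',b'')$ and $(H',H'')$, where the first block has size $k'$. By construction, $H''$ depends on neither $b'$ nor $b''$. The map $H'$ depends continuously on $b''$ and does not depend on $b'$.

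**Step 1: The probability of meeting a polytope.** For a point $y$ of the layer, let $H^y$ denote the map $H$ that corresponds to the parameter value $b''=H''(y)$. Let $Q$ be a $k$-dimensional convex polytope contained in a simplex, equipped with any affine coordinates. Let $J(y)$ be the absolute determinant of $H^y|_Q$. We claim that
$$\mathbb P(\Gamma_n\cap Q\ne\emptyset)\le\int_Qp_k(H^y(y))\,J(y)\,dy. \tag{3.6}$$

If $H''|_Q$ has rank less than $k-k'$, then $b''\in H''(Q)$ has probability zero. Otherwise, take $H''$ as the last $k-k'$ coordinates on $Q$. For fixed $b''$, the event says that $b'$ lies in the image of the slice $Q\cap\{H''=b''\}$ under an affine map of absolute determinant $J$. A linear change of variables and Fubini's theorem give (3.6).

The same slicing shows that a polytope of dimension less than $k$ is met with probability zero. This proves the first assertion of (i). The intersection of $\Gamma_n$ with a simplex is a polytope whose vertices lie in faces of dimension at most the rank of $H$ there. If the intersection is nonempty, this rank is therefore $k$, and the second assertion follows.

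**Step 2: Levels.** The map $\bar G_n$ on $Y_n$ depends only on the $k$-tail of $b$. By (3.2) and Hadamard's inequality, its Jacobian determinant has absolute value at most $e$. Changing variables on each simplex and using (3.3), we bound the conditional expectation in (ii) by $eW_k\int_{A\cap Y_n}\tilde p_k$. Integrating over the tail and using (3.4) proves (ii).

**Step 3: Hyperplanes.** Let $\ell$ be one of the forms $w^i$, $w^i-w^j$ with $j\ne i$, or $w^i-\delta t$, where $i,j\le k$. Parametrize the hyperplane $\{\ell=c\}$ by the variables other than $w^i$. On its intersection with a simplex, $J(y)$ is the absolute determinant of the derivative of $H^y$ with the row $\nabla\ell$ appended.

For the data $b=H^y(y)$, the point $y$ belongs to $\Gamma_n$. Hence all of Lemma 3.7 applies to $H^y$ on this simplex. Expanding along the appended row and using Hadamard's inequality, we get $J(y)\le C\rho_n$.

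Let $\nu_\ell(c)$ be the number of $k$-dimensional sections of simplices by $\{\ell=c\}$ that meet $\Gamma_n$. From (3.6), Lemma 3.7(i) and (3.3),
$$\mathbb E\,\nu_\ell(c)\le Ce^\Lambda\rho_n\,f_\ell(c). \tag{3.7}$$
Here $f_\ell$ is the density of $\ell(w,t)$ when $w$ has density $\tilde p_k$ and $t$ is independent and uniform on $[0,1]$.

For $i\le k$, the variation of $w^i$ equals $\int\nu_{w^i}(c)\,dc$. For $i>k$ it is zero. Integrating (3.7) proves (iv).

**Step 4: Counting segments.** The density $f_\ell$ is a mixture of translates of a normal density whose standard deviation is
$$\frac{\tilde\sigma_i}{\sqrt{a_i}}\ge2\sqrt{\frac{a_i}{\theta}}\ge\frac{2R\sqrt{\mu_n}}{\sqrt\Lambda}\ge\frac{2\delta}{\sqrt\Lambda}.$$
The sum of a unimodal density over a grid of spacing $\delta$ is at most $1/\delta$ plus its maximum. Therefore $\sum_{c\in\delta\mathbb Z}f_\ell(c)\le(1+\sqrt\Lambda)/\delta$.

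Every facet lies in $\{t=0\}$, in $\{t=1\}$, or in a hyperplane $\{\ell=c\}$ with $c\in\delta\mathbb Z$, and at most $(k+1)^2$ forms $\ell$ occur. The first two cases are covered by (ii), level $0$ being a single point. Each endpoint belongs to at most two segments. Since $\rho_n/\delta\le2\sqrt{k+1}$, summing (3.7) proves (iii). □

**Remark 3.2.** Step 3 of Algorithm 1 is almost surely well defined. By Lemma 3.7(i), each $\Gamma_n$ is bounded, so it has finitely many segments. All solutions of $\bar G_n(w)=b$ in $Y_{n+1}$ lie in $Y_n$, so consecutive layers fit together. By Lemma 3.8(i), every endpoint belongs to exactly two segments, except for the starting point, which belongs to one. Hence the path never ends and never repeats a segment, and so it reaches every level. It may return to earlier layers on the way.

**Theorem 3.1.** *Assume (C₁)–(C₄). Then*
$$\mathbb E\,\#\{Dx:x\in\mathrm{VI}(K,T-b)\}\le e^\Lambda.$$
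*Almost surely, the solution set is a finite union of closed convex sets. If $D$ is injective, it is almost surely finite.*

*Proof.* By Lemma 3.5(iii), it suffices to show that $\mathbb E\,\#G^{-1}(b)\le e^\Lambda$.

**Claim 1.** For every compact $A\subset X$, we have $\gamma(G(A))\le e^\Lambda\tilde\gamma(A)$.

Choose a Borel map $w:G(A)\to A$ with $G(w(b))=b$. Put $x(b)=S_0w(b)$ and $u_k(b)=b+2D_kx(b)$, so that $\|u_k(b)-w(b)\|\le2Ra_{k+1}$.

Consider two points of $G(A)$ with the same $k$-tail, and denote differences by $\Delta$. Since $x(b)$ solves (1.1), condition (C₂) gives $\langle\Delta b,\Delta x\rangle\ge-\langle D\Delta x,\Delta x\rangle$. Hence
$$|\Delta u_k|^2=|\Delta b|^2+4\langle\Delta b,\Delta x\rangle+4\langle D_k\Delta x,\Delta x\rangle\ge|\Delta b|^2-16R^2a_{k+1}. \tag{3.8}$$

As $\{a_j\}$ is nonincreasing and summable, $ka_{k+1}\to0$. By (C₄) and dominated convergence, $a_{k+1}\sum_{j\le k}a_j/\sigma_j^2\to0$. Take $h^2=t_k\,k\,a_{k+1}$, where $t_k\to\infty$ so slowly that
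$$h\to0,\qquad\frac{ka_{k+1}}{h^2}\to0,\qquad\frac{h^2}{k}\sum_{j\le k}\frac{a_j}{\sigma_j^2}\to0. \tag{3.9}$$
If $D$ has finite rank, take instead $k=\operatorname{rank}D$ and $a_{k+1}=0$, and let $h\to0$.

Let $B_h$ be the $|\cdot|$-ball of radius $h$ in $X_k$. A uniform point of $B_h$ has mean zero and coordinate variances $h^2/(k+2)$. Since $\log\tilde p_k$ is quadratic, Jensen's inequality, (3.9) and (3.3) give
$$p_k(b)\le W_k\,\tilde p_k(u_k(b))\le\frac{e^{o(1)}W_k}{\operatorname{vol}B_h}\int_{u_k(b)+B_h}\tilde p_k(y)\,dy, \tag{3.10}$$
uniformly in $b\in G(A)$.

Fix the $k$-tail. By (3.8), for each $y$ the set $\{b:|u_k(b)-y|\le h\}$ has diameter at most $(4h^2+16R^2a_{k+1})^{1/2}$. By the isodiametric inequality, its volume is at most
$$\big(1+4R^2a_{k+1}/h^2\big)^{k/2}\operatorname{vol}B_h=e^{o(1)}\operatorname{vol}B_h.$$
This set is empty unless $y$ belongs to $A_k=\{y:\operatorname{dist}(y,A)\le h\sqrt L+2Ra_{k+1}\}$.

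Integrate (3.10) over the points $b\in G(A)$ with the given tail, and exchange the integrals. Then integrate over the tail, using (3.4). The result is $\gamma(G(A))\le e^{\Lambda+o(1)}\tilde\gamma(A_k)$, and Claim 1 follows in the limit.

**Claim 2.** We have $\mathbb E\,\#G^{-1}(b)\le e^\Lambda$.

Claim 1 extends to $\sigma$-compact sets by monotone convergence. If $B$ is compact, so is its preimage $G^{-1}(B)\subset B+2D(K)$. Take successively finer finite partitions of $G^{-1}(B)$ into $\sigma$-compact sets whose diameters tend to zero. For $b\in B$, the number of pieces meeting $G^{-1}(b)$ increases to $\#G^{-1}(b)$. By Claim 1, the $\gamma$-integral of this number over $B$ is at most $e^\Lambda$. Exhausting $\gamma$ by compact sets completes the proof. □

**Theorem 3.2.** *Assume (C₁)–(C₄), and let $0<\varepsilon\le LR$. Let $m$ be the least integer with $16\cdot4^{-m}LR\le\varepsilon$, and put*
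$$\kappa=2+\#\{j:a_j>\varepsilon/(64R)\}.$$
*Then Algorithm 1 almost surely returns $x_{2m}\in K$ with $\operatorname{res}(x_{2m})\le\varepsilon$. The expected number of evaluations of $T$ and projections onto $K$ is at most*
$$C(1+\sqrt\Lambda)\,e^\Lambda\,\kappa^{5/2}\,\frac{LR}{\varepsilon}\,\log^2\frac{\kappa LR}{\varepsilon}. \tag{3.11}$$
*As $\varepsilon\to0$, this is $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$. If $a_j=O(j^{-s})$, it is $O(\varepsilon^{-1-5/(2s)}\log^2(1/\varepsilon))$.*

*Proof.* **Claim 1.** For every choice of $m$ and every $n\ge1$,
$$\operatorname{res}(x_n)\le3\mu_nR+13\cdot2^{-n}LR. \tag{3.12}$$

The operator $M+\mu_nI$ is $4L$-Lipschitz. Hence the map $y_n\mapsto x_n$ of Step 4 is $5$-Lipschitz, and it fixes $S_{\mu_n}w_n$. Thus
$$\|x_n-S_{\mu_n}w_n\|\le5\eta_n,\qquad\|x_n-y_n\|\le6\eta_n. \tag{3.13}$$
The characterization of the projection gives
$$\operatorname{dist}(w_n-Mx_n-\mu_nx_n,N_K(x_n))\le5L\|x_n-y_n\|\le30L\eta_n.$$
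Since $\bar G_n(w_n)=b$, inequality (3.2) gives $|G_n(w_n)-b|\le2\rho_n$. Together with $\|D-D_{k_n}\|\le\mu_n$, this yields
$$\|b-w_n+2Dx_n\|\le2\sqrt L\rho_n+12L\eta_n+2\mu_nR. \tag{3.14}$$
Add the last two bounds and $\|\mu_nx_n\|\le\mu_nR$, and use $L\eta_n\le\sqrt L\rho_n/4$. This proves (3.12). For $n=2m$, its right side is at most $\varepsilon$.

**Claim 2.** The expected cost is bounded by (3.11).

Before stopping, the path stays in the first $2m$ layers. There $\mu_n>\varepsilon/(64R)$, so $k_n+1\le\kappa$.

The current simplex of layer $n$ projects onto a simplex of $Y_n$, which projects into a simplex of $Y_{n-1}$. Store the values of $\hat S_n$ and of $\hat S_{n-1}$ at their respective vertices. These values determine $H_n$ on the current simplex. A pivot within a layer changes at most one vertex of each stored simplex, so it needs at most two new values. A change of layer needs at most $2\kappa$ new values.

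By Lemma 3.8(ii) and (iii), the expected number of values computed is at most $Cm(1+\sqrt\Lambda)e^\Lambda\kappa^{5/2}$. By Lemma 2.2, each costs at most $C(LR/\varepsilon)(m+\log\kappa)$ evaluations and projections. This proves (3.11).

Finally, $\kappa\le2+64R\varepsilon^{-1}\sum_ja_j$. If $a_j=O(j^{-s})$, then $\kappa=O(\varepsilon^{-1/s})$. □

**Theorem 3.3.** *Assume (C₁)–(C₄), and let $\{x_n\}$ be generated by Algorithm 1 with $m=\infty$. There is a random point $\hat x$, belonging to $\mathrm{VI}(K,T-b)$ almost surely, such that*
$$\mathbb E\|x_n-\hat x\|^2\to0.$$
*Moreover, $Dx_n\to D\hat x$ almost surely. If $D$ is injective, then also $x_n\rightharpoonup\hat x$ almost surely.*

*Proof.* **Claim 1.** Almost surely, $w_n$ converges strongly to a point $\hat w$ with $G(\hat w)=b$.

Since $\sum_n\rho_n<\infty$, Lemma 3.8(iv) shows that almost surely every coordinate $w^i$ has finite variation along the entire path. So every coordinate of $w_n$ converges. By Lemma 3.7(i), all $w_n$ lie in the compact set $b+\{2Dx:\|x\|\le R\}$, whose points are determined by these coordinates. Hence $w_n\to\hat w$ strongly.

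By (3.13), Lemma 3.5(i) and the continuity of $DS_0$, we have $Dx_n\to DS_0\hat w$. Then (3.14) gives $G(\hat w)=b$. Consequently $\hat x=S_0\hat w$ solves (1.1), and $Dx_n\to D\hat x$. If $D$ is injective, the bounded sequence $\{x_n\}$ has no weak cluster point other than $\hat x$.

**Claim 2.** We have $\|x_n-\hat x\|\to0$ in probability.

By Lemma 3.8(ii), the law of each $w_n$ is at most $e^{\Lambda+2}\tilde\gamma$. The same therefore holds for the law of $\hat w$. By Lemma 2.1, $S_{\mu_n}\to S_0$ pointwise.

Fix $\beta>0$. The theorems of Egorov and Lusin give a compact set $A$ with $\tilde\gamma(X\setminus A)\le\beta$, on which this convergence is uniform and the restriction of $S_0$ is continuous. Since $w_n\to\hat w$, almost surely
$$\mathbf 1_{\{w_n\in A,\ \hat w\in A\}}\,\|S_{\mu_n}w_n-S_0\hat w\|\to0.$$
For each $n$, the indicator vanishes with probability at most $2e^{\Lambda+2}\beta$. As $\beta$ is arbitrary, Claim 2 follows from (3.13). Since $K$ is bounded, convergence in mean square follows as well. □

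**Corollary 3.1.** *Assume (C₁), (C₂) and $\sum_ja_j<\infty$. For every $b$ outside a Haar null subset of $X$, the set $\mathrm{VI}(K,T-b)$ is a finite union of convex sets, and Algorithm 1 reaches residual $\varepsilon$ with $O(\varepsilon^{-7/2}\log^4(1/\varepsilon))$ evaluations and projections. The constant depends on $b$.*

*Proof.* The choice $\sigma_j=\sqrt{a_j}$ satisfies (C₃) and (C₄). By Markov's inequality and the Borel–Cantelli lemma, almost surely the cost exceeds $m^2$ times its expectation for only finitely many $m$. Neither the algorithm nor (3.11) depends on $\bar b$. Hence, using also Theorem 3.1, the exceptional set is null for every translate of one Gaussian measure. It is therefore Haar null. □

**Corollary 3.2.** *Assume (C₁)–(C₃), with $D$ compact and $T+D$ strongly monotone on $K$. Then (1.1) almost surely has finitely many solutions. After a suitable finite truncation of $D$, Algorithm 1 can be run at expected cost $O(\log^2(1/\varepsilon))$. For $m=\infty$, its iterates converge strongly almost surely.*

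*Proof.* Let $\alpha$ be the modulus of strong monotonicity. Replace $D$ by $D_k$, where $k\ge1$ and $\|D-D_k\|\le\alpha/2$, and absorb the remaining noise into $\bar b$ by conditioning. Now (C₄) holds, $\kappa\le k+2$, and $M$ is $\alpha/2$-strongly monotone. Each convex piece in Theorem 3.1 is thus a point.

Applying Lemma 2.2 with modulus $\alpha/2$ replaces the factor $LR/\varepsilon$ outside the logarithm in (3.11) by a constant. Finally, the maps $S_\mu$ are $(2/\alpha)$-Lipschitz and converge uniformly to $S_0$. So $w_n\to\hat w$ implies $x_n\to\hat x$. □

## 4. EXAMPLES AND SHARPNESS

**Example 4.1** (Condition (C₄) is necessary for Theorem 3.1). Let $\sum_ja_j^2/\sigma_j^2=\infty$. Choose $r_j>0$ with $\sum_jr_j^2\le R^2$ and $\sum_ja_jr_j/\sigma_j=\infty$. Take
$$K=\Big\{\sum_jt_je_j:|t_j|\le r_j\Big\},\qquad T=-D,\qquad\bar b=0.$$
The problem splits into solvable scalar problems. If $\sigma_j|\xi_j|<a_jr_j$, both $t_j=r_j$ and $t_j=-r_j$ solve the $j$th one. By the second Borel–Cantelli lemma, this almost surely happens for infinitely many $j$. Then $Dx$ takes uncountably many values on the solution set.

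For $a_j=j^{-s}$ and $\sigma_j=j^{-r}$, condition (C₄) reads $s-r>1/2$. On the other side of this threshold, polynomial cost is impossible.

**Theorem 4.4.** *Let $a_j=j^{-s}$ and $\sigma_j=j^{-r}$ for all $j\ge1$, where $s>0$, $r>1/2$ and $s-r<1/2$. Let $L=R=1$ and $\bar b=0$. There is $c>0$ such that, for every small $\varepsilon$, some set $K$ satisfying (C₁) has the following property. Consider any randomized algorithm that knows $K$, $D$ and $b$, and accesses $T$ only through its values. Suppose that it almost surely returns $x\in K$ with $\operatorname{res}(x)\le\varepsilon$ whenever $T$ satisfies (C₂). Then, for some such $T$, its expected number of evaluations is at least $\exp(\varepsilon^{-c})$.*

*Proof.* The noise will select a face of a cube, and we hide a Brouwer problem in every face of the relevant dimension. Fix $0<\alpha<\min\{1/2,(1-2(s-r))/5\}$. For a large integer $d$, put $n=\lfloor d^\alpha\rfloor$ and $\beta=1/(8n)$. Let $f$ and $\eta$ be as in Lemma 2.4.

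**Step 1: One face.** Let $\pi$ be the projection onto $[0,1]^n$. On $[-3,3]^n$ define
$$g(u)=u-\min\{1,3-\|u\|_\infty\}\,f(\pi u),\qquad\Phi(u)=\frac{3g(u)}{\max\{\|g(u)\|_\infty,\eta\}}.$$
The map $\Phi$ sends this cube into itself, fixes its boundary pointwise, and is $C$-Lipschitz in the maximum norm. If $\Phi(u)$ is an interior point, then $\|g(u)\|_\infty<\eta$. This forces $\|u\|_\infty<2$, and hence
$$\|\pi u-f(\pi u)\|_\infty\le\|g(u)\|_\infty<\eta.$$
Transport $\Phi$ to the cube $Q=[\beta,1-\beta]^n$ by scaling and translation. Put $\Theta(u)=\Phi(u)-u$ on $Q$, and $\Theta=0$ elsewhere.

**Step 2: All faces.** For $z\in\mathbb R^d$ and each $n$-element set $I\subset\{1,\dots,d\}$, put
$$\chi_I(z)=\Big(1-\frac2\beta\max_{j\notin I}\operatorname{dist}(z_j,\{0,1\})\Big)_+,\qquad\Psi(z)=z+\sum_I\chi_I(z)\,\Theta(z_I).$$
Here $\Theta(z_I)$ occupies the coordinates in $I$. A term can be nonzero only if $I=\{j:z_j\in[\beta,1-\beta]\}$, so at most one term is nonzero at each point. It follows that $\Psi$ maps $[0,1]^d$ into itself and is $Cn^{3/2}$-Lipschitz in the Euclidean norm. One value of $\Psi$ requires at most one value of $f$.

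For large $d$, choose $\tau\in[n/d,6n/d]$ with $\mathbb P(\xi_1/\tau\in[2\beta,1-2\beta])=n/d$. Put $z_j(x)=\sqrt d\,\langle x,e_{d+j}\rangle$, and define
$$K=\Big\{d^{-1/2}\sum_{j\le d}z_je_{d+j}:z\in[0,1]^d\Big\},\qquad Tx=\tau\sum_{j\le d}\sigma_{d+j}\Psi_j(z(x))\,e_{d+j}.$$
The Lipschitz constant of $T$ is at most $Cn^{5/2}d^{-r-1/2}$. By the choice of $\alpha$, this is at most $a_{2d}$ for large $d$. Since $K\subset X_{2d}$, condition (C₂) holds.

**Step 3: A favorable event.** Put $y_j=\xi_{d+j}/\tau$. Let $\mathcal E$ be the event that, for some $n$-element set $I$,
$$y_j\in[2\beta,1-2\beta]\quad(j\in I),\qquad y_j\notin[-\beta,1+\beta]\quad(j\notin I).$$
We have $\mathbb P(y_j\in[-\beta,1+\beta])\le(n+2)/d$. Since $n$ is the mode of the binomial law with parameters $d$ and $n/d$,
$$\mathbb P(\mathcal E)\ge\binom dn\Big(\frac nd\Big)^n\Big(1-\frac{n+2}d\Big)^{d-n}\ge\frac1{Cd}.$$

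**Step 4: The reduction.** Suppose that $\mathcal E$ occurs, that $\varepsilon<\tau\beta\sigma_{2d}$, and that $\operatorname{res}(x)\le\varepsilon$. For $z=z(x)$, the product form of $K$ gives
$$\operatorname{dist}\big(y_j-\Psi_j(z),N_{[0,1]}(z_j)\big)<\beta\qquad(1\le j\le d). \tag{4.1}$$
For $j\notin I$, this forces $z_j\in\{0,1\}$. Hence $\Psi_I(z)=z_I+\Theta(z_I)$.

If $z_I\notin Q$, then $\Psi_I(z)=z_I$, and (4.1) gives $\|z_I-y_I\|_\infty<\beta$, which is impossible. So $z_I\in Q$. Now (4.1) shows that $\Phi(z_I)$ is an interior point of $Q$. By Step 1, we obtain an $\eta$-fixed point of $f$.

Suppose that the expected cost is at most $N$ for every admissible $T$. The event $\mathcal E$ does not depend on $f$. Draw $b$ conditionally on $\mathcal E$ and run the algorithm. This finds an $\eta$-fixed point of any admissible $f$ with at most $CdN$ evaluations in expectation. Markov's inequality and Lemma 2.4 give $N\ge2^{c_0n}/(Cd)$.

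Since $\tau\beta\ge1/(8d)$, we may take $d$ of order $\varepsilon^{-1/(1+r)}$. Any $c<\alpha/(1+r)$ then works. □

**Remark 4.3.** Taking $r$ large shows that the worst case over all data is superpolynomial for every $s>0$. Polynomial decay of the $a_j$ alone therefore cannot give Theorem 3.2. The randomness of the data is essential.

## 5. APPLICATION TO IMAGE RESTORATION PROBLEMS

Let $X=L^2(\Omega)$ for a bounded domain $\Omega$, and let $A\ne0$ be a blur operator with a square-integrable kernel. An image $x^\dagger$ is observed through
$$y=\varphi(Ax^\dagger)+\sigma\xi,$$
where $\xi$ is Gaussian white noise and $\sigma>0$. The sensor response $\varphi:\mathbb R\to\mathbb R$ acts pointwise and is $c$-Lipschitz, with $c>0$. It need not be monotone. For instance, $\varphi(t)=|t|$ describes a sensor that loses the sign.

Consider the estimating problem of finding $x\in K$ with
$$\big\langle A^*(\varphi(Ax)-y)+Bx,\ z-x\big\rangle\ge0\qquad\forall z\in K. \tag{5.1}$$
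Here $K$ satisfies (C₁), for example $K=\{x:0\le x\le1\}$. The regularizer $B$ is monotone and Lipschitz, for example $B=I-F$ with a nonexpansive denoiser $F$. For $\varphi(t)=t$ and $B=0$, this is the restoration problem of [14]. Estimating inequalities of this form with monotone $\varphi$ were studied in [11].

**Corollary 5.3.** *Problem (5.1) satisfies (C₁)–(C₄) with*
$$D=cA^*A,\qquad\Lambda=\frac{2cR\,\|A\|_{\rm HS}}{\sigma}.$$
*Hence Theorems 3.1–3.3 apply at every noise level $\sigma>0$. If the singular values of $A$ are $O(j^{-t})$, the expected cost is $O(\varepsilon^{-1-5/(4t)}\log^2(1/\varepsilon))$. If they decay faster than every power, it is at most $\varepsilon^{-1-o(1)}$.*

*Proof.* Put $Tx=A^*\varphi(Ax)+Bx$ and $b=A^*y$. Then $T$ is Lipschitz, and
$$\langle Tx-Tx',x-x'\rangle\ge-c\|A(x-x')\|^2.$$
Let $s_j>0$ be the singular values of $A$, and let $e_j$ be the corresponding right singular vectors. Then $a_j=cs_j^2$ and
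$$b=A^*\varphi(Ax^\dagger)+\sum_j\sigma s_j\xi_je_j.$$
Thus $\sigma_j=\sigma s_j$ and $\sum_ja_j^2/\sigma_j^2=c^2\|A\|_{\rm HS}^2/\sigma^2$. The rates follow from (3.11). □

For a rapidly smoothing blur, the exponent of $1/\varepsilon$ is therefore the one known for monotone problems. The factor $e^\Lambda$ is very large when the noise is weak, so we make no claim of practical speed in that regime. The corollary concerns solving (5.1). It does not bound the distance to $x^\dagger$.

## 6. CONCLUSIONS

We considered Lipschitz variational inequalities on bounded convex sets that satisfy a Gårding inequality with a known compact operator $D$. For Gaussian noise diagonal in the eigenvectors of $D$, a Hilbert–Schmidt condition can replace both monotonicity and the Minty condition. It gives finitely many solutions modulo $\ker D$, polynomial expected cost, and strong convergence in mean square. The condition is necessary for the finiteness statement. For power-law spectra, it also locates the transition to superpolynomial cost.

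Several questions remain. We have not determined the optimal power of $\kappa$ in (3.11), or the complexity at $s-r=1/2$. Almost sure strong convergence is proved only under the strong Gårding inequality of Corollary 3.2. The results do not cover an unknown $D$, or fixed point constraints accessible only through a demicontractive map.

## REFERENCES

[1] Anagnostides, I.; Farina, G.; Sandholm, T.; Zhang, B. H. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025).

[2] Babichenko, Y. Query complexity of approximate Nash equilibria. *J. ACM* **63** (2016), no. 4, Art. 36.

[3] Brezis, H. Équations et inéquations non linéaires dans les espaces vectoriels en dualité. *Ann. Inst. Fourier* **18** (1968), 115–175.

[4] Browder, F. E. Existence and approximation of solutions of nonlinear variational inequalities. *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080–1086.

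[5] Burachik, R. S.; Díaz Millán, R. A projection algorithm for non-monotone variational inequalities. *Set-Valued Var. Anal.* **28** (2020), 149–166.

[6] Chen, X.; Deng, X.; Teng, S.-H. Settling the complexity of computing two-player Nash equilibria. *J. ACM* **56** (2009), no. 3, Art. 14.

[7] Chow, S.-N.; Mallet-Paret, J.; Yorke, J. A. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.* **32** (1978), 887–899.

[8] Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Proc. Mach. Learn. Res.* **125** (2020), 1428–1451.

[9] Eaves, B. C. Homotopies for computation of fixed points. *Math. Program.* **3** (1972), 1–22.

[10] Hirsch, M. D.; Papadimitriou, C. H.; Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** (1989), 379–416.

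[11] Juditsky, A.; Nemirovski, A. Signal recovery by stochastic optimization. *Autom. Remote Control* **80** (2019), 1878–1893.

[12] Kannan, R.; Theobald, T. Games of fixed rank: a hierarchy of bimatrix games. *Econom. Theory* **42** (2010), 157–173.

[13] Kanzow, C.; Steck, D. Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. *SIAM J. Optim.* **29** (2019), 3174–3200.

[14] Kitkuan, D.; Padcharoen, A.; Thianwan, T. Subgradient-extragradient algorithms with double inertial terms for solving image restoration problems. Accepted for publication, November 2025.

[15] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12** (1976), 747–756.

[16] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

[17] Renegar, J. Rudiments of an average case complexity theory for piecewise-linear path following algorithms. *Math. Program.* **40** (1988), 113–163.

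[18] Smale, S. An infinite dimensional version of Sard's theorem. *Amer. J. Math.* **87** (1965), 861–866.

[19] Spielman, D. A.; Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51** (2004), 385–463.

[20] Todd, M. J. *The Computation of Fixed Points and Applications*. Springer, Berlin, 1976.

[21] Tseng, P. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* **60** (1995), 237–252.

[22] Üstünel, A. S.; Zakai, M. *Transformation of Measure on Wiener Space*. Springer, Berlin, 2000.

[23] Vitale, R. A. The Wills functional and Gaussian processes. *Ann. Probab.* **24** (1996), 2172–2178.
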